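\documentclass[nofootinbib,aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,braket}

\newcommand{\kB}{k_\text{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Hs}[1]{\mathrm{H}[#1]}
\newcommand{\Hq}[1]{\mathrm{H}_q[#1]}
\newcommand{\Hmax}[2]{\mathrm{H}^{#1}_{\max}[#2]}
\newcommand{\Hmin}[2]{\mathrm{H}^{#1}_{\min}[#2]}

\begin{document}

\title{Work Cost of Quantum Memory Compression from Random Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Loomis and Crutchfield bounded the single-shot work cost of a finite quantum
generator of a stationary classical process, found the cost rate of parallel
generation, and showed that this rate never exceeds the classical one. We give
a short, self-contained proof of all three results, for energyless registers
and with work counted by an information battery. The protocol sums a channel's
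Kraus operators with random phases and rounds the sum to a unitary. One
fourth-moment computation bounds its error. No decoupling theorem, coding
theorem, smooth-entropy chain rule, or data processing inequality for entropy
is assumed.
\end{abstract}

\maketitle

This Letter derives the thermodynamic advantage of quantum memory compression
from one polar decomposition and one average over random phases. Beyond matrix
algebra, the argument needs only the law of large numbers.

The question comes from \emph{computational mechanics}. The work that a
classical machine needs to generate a stochastic process is known
\cite{Boyd16,Boyd18}, and a quantum machine can often generate the same process
with less memory \cite{Gu12,Liu19}. Loomis and Crutchfield \cite{LC} determined
the work cost of the quantum machine. Their proof starts from the theorem on
erasure with quantum side information \cite{Rio11}, which rests on decoupling.
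It then uses two chain rules for smooth entropies \cite{Vita13}, asymptotic
equipartition \cite{Toma16}, Landauer's bound \cite{Fais15}, the data processing
inequality, and the information processing Second Law \cite{Boyd16}.

Later work in \emph{quantum thermodynamics} gave other erasure protocols,
notably through position-based decoding \cite{FBB21}; see also
Ref.~\cite{Fais26}. These also treat nontrivial Hamiltonians and unknown inputs,
which we do not. They keep the same plan: dilate the channel, then erase its
environment with the help of its output.

We dispense with the erasure step. The generator and its battery are treated as
one channel, which we approximate directly by a mixture of unitaries. The
ingredients have precedents. Smolin, Verstraete, and Winter measured a channel's
environment in random superpositions and related the result to mixtures of
unitaries \cite{SVW05}. Our moment estimate does the job of the one in state
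merging \cite{HOW07}, but needs no Haar integral. Random Kraus representations
were recently used to simulate unital channels with a small ancilla \cite{KK26}.
The fourth-moment identity comes from work on noncommutative Khintchine and
Grothendieck inequalities \cite{HM07,NRV14}, and Ref.~\cite{NRV14} also rounds
random-phase sums by polar decomposition. Bounding a first absolute moment by
the second and fourth is Berger's method \cite{Berg97}. Our contribution is to
combine these into a direct proof of the work bounds.

We fix the setting and state the results first. The Supplementary Materials (SM)
contain the complete proofs.

{\bf Generators and processes.}
A finite generator in state $s$ emits symbol $x$ and moves to state $s'$ with
probability $\Pr(s',x|s)$. It starts in a stationary distribution $\Pr_0(s)$, so
its output $X_1X_2\dots$ is stationary, with entropy rate
$h_\mu=\lim_{t}\Hs{X_1\dots X_t}/t$. Let $S$, $X$, and $S'$ be the initial state,
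symbol, and final state of one step. The classical cost of a step is
\cite{Boyd18}:
\begin{align*}
W_\mu=\kB T\ln 2\,\big(\Hs{S}-\Hs{S'X}\big)~.
\end{align*}
Logarithms are base $2$, and negative work is work extracted.

{\bf Physical implementations.}
As in Ref.~\cite{LC}, all registers are finite dimensional and energyless. The
free operations are the \emph{thermal operations}
$\Lambda(\cdot)=\Tr_B\,U(\cdot\otimes\gamma_B)U^\dagger$, where $\gamma_B$ is the
Gibbs state of a bath and $[U,H_B]=0$. We need two facts about them. First,
$\Lambda(1)=1$, because $U$ commutes with $1\otimes\gamma_B$. Second, a uniform
mixture of finitely many unitaries is thermal, because a degenerate bath can
select the unitary.

Work is counted with an \emph{information battery} \cite{Benn82,Fais15}. This
register starts in $\pi=\Pi/\Tr\Pi$ and should end in $\pi'=\Pi'/\Tr\Pi'$, where
$\Pi$ and $\Pi'$ are projectors. The \emph{cost}, in bits, is:
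\begin{align*}
w=\log\big(\Tr\Pi'/\Tr\Pi\big)~.
\end{align*}
Any integer cost is realized by $|w|$ qubits that pass from blank to maximally
mixed ($w>0$) or the reverse ($w<0$). Restoring them quasistatically takes work
$w\,\kB T\ln2$. An auxiliary system that starts blank and is reset counts as
part of the battery.

A \emph{protocol} for a channel $\mathcal E$ with input $\rho$ is a thermal
operation $\Lambda$ on system and battery. Its \emph{error} is:
\begin{align*}
d=\tfrac12\big\|\Lambda(\chi\otimes\pi)-\mathcal E(\chi)\otimes\pi'\big\|_1~,
\end{align*}
where $\chi$ purifies $\rho$ on an untouched reference. The choice of
purification is immaterial. The error bounds the probability of failing any test
that the ideal output passes, including tests of the battery and of correlations
with earlier symbols. Let $w^\epsilon(\mathcal E,\rho)$ be the infimum of the
costs of protocols with $d<\epsilon$.

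{\bf Quantum implementations.}
A quantum generator stores $s$ as a pure state $\psi_s=\ketbra{\psi_s}$. It
applies to its memory and a blank tape cell a channel $\mathcal T$ with:
\begin{align}
\mathcal T\big(\psi_s\otimes\ketbra0\big)
=\sum_{s',x}\Pr(s',x|s)\,\psi_{s'}\otimes\ketbra x~.
\label{eq:gen}
\end{align}
In Ref.~\cite{LC}, $\mathcal T$ is a unitary $U_{SX}$, which depends on phases
$\{\phi_{xs}\}$, followed by a unitary $U_{XA}$ that copies the symbol to an
auxiliary $A$. We use only Eq.~\eqref{eq:gen}, so every choice of phases is
covered.

The input is $\rho_S\otimes\ketbra0$, with $\rho_S=\sum_s\Pr_0(s)\psi_s$. Call
the output $\rho'_{SX}$. By stationarity its memory marginal is again $\rho_S$.
Quantum entropies of $S$ refer to the input, and those of $S'$ and $X$ to the
output. Put $C_q=\Hq{S}$, $N_q=\Hq{S'|X}$, and
$W_q^\epsilon=\kB T\ln2\;w^\epsilon(\mathcal T,\rho_S\otimes\ketbra0)$.

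The following three results hold for every finite stationary generator, every
implementation obeying Eq.~\eqref{eq:gen}, and every $0<\epsilon<1$. The first
is the single-shot bound:
\begin{align}
\begin{split}
\frac{W_q^\epsilon}{\kB T\ln2}\le{}&\Hmax{\epsilon/4}{S}-\Hmin{\epsilon/16}{S'|X}\\
&-\Hmin{\epsilon/16}{X}+8\log\frac1\epsilon+21~.
\end{split}
\label{eq:single}
\end{align}
Reference~\cite{LC} has smoothing parameters $\epsilon^2/4$ and $\epsilon^2/64$
and an unspecified $O(\log\frac1\epsilon)$. More smoothing only lowers the right
side, so Eq.~\eqref{eq:single} implies that bound.

Second, let $W^\epsilon_{q,N}$ be the cost of $N$ parallel generators. The rate
$W_q=\lim_{N\to\infty}W^\epsilon_{q,N}/N$ exists, is independent of $\epsilon$,
and is given by:
\begin{align}
\frac{W_q}{\kB T\ln2}=C_q-N_q-\Hs{X}~.
\label{eq:rate}
\end{align}
Third, this rate obeys:
\begin{align}
-\kB T\ln2~h_\mu\le W_q\le W_\mu\le0~.
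\label{eq:order}
\end{align}

Reference~\cite{LC} charges the work to erasing $A$ with access to $SX$. Our
protocol supplies such an erasure at the same cost and error: undo $U_{XA}$ and
$U_{SX}$ for free, which blanks $A$, and then run the protocol.

{\bf Random phases.}
All three results follow from a pair of estimates. Let $\mathcal E$ be any
channel from a register to itself, $\rho$ a state, and $\rho'=\mathcal E(\rho)$.
Take a projector $P$ that commutes with $\rho$ and any projector $Q$. They miss
the weights:
\begin{align*}
\alpha=\Tr(1-P)\rho\quad\text{and}\quad\beta=\Tr(1-Q)\rho'~.
\end{align*}
With $\|\cdot\|$ the operator norm, the SM shows that for every integer $w$
\emph{some} protocol of cost $w$ has:
\begin{align}
d^2\le2\alpha+2\beta+2^{-w}\,\|Q\rho'Q\|\,\Tr P~.
\label{eq:ach}
\end{align}
Conversely, for every real $w$, \emph{every} protocol of cost $w$ has:
\begin{align}
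d\ge1-\alpha-\beta-2^{w}\,\|P\rho P\|\,\Tr Q~.
\label{eq:conv}
\end{align}

Equation~\eqref{eq:conv} is the usual counting form of Landauer's bound; compare
Ref.~\cite{HHO03}. The idea behind Eq.~\eqref{eq:ach} is as follows. A sum $L$ of
the Kraus operators with random phases reproduces the channel exactly, on
average. If the output is spread over many more dimensions than the input
occupies, then $L$ acts almost isometrically on the input and can be replaced by
a unitary. Spending battery qubits supplies any missing spread, and surplus
spread can be traded for blank qubits.

{\bf Closing Remarks.}
Equations~\eqref{eq:ach} and \eqref{eq:conv} give the single-shot bound when $P$
and $Q$ truncate spectra, and the rate when they are typical projectors. The
rate formula then yields the data processing inequality that orders the quantum
and classical costs. As in Ref.~\cite{LC}, blank tape is free and the exchange of
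purity for work is quasistatic. The protocol depends on the input state, and we
make no claim about its circuit complexity.

\begin{thebibliography}{99}
\bibitem{Boyd16} A. B. Boyd, D. Mandal, and J. P. Crutchfield, New J. Phys.
{\bf 18}, 023049 (2016).
\bibitem{Boyd18} A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. X
{\bf 8}, 031036 (2018).
\bibitem{Gu12} M. Gu, K. Wiesner, E. Rieper, and V. Vedral, Nat. Commun.
{\bf 3}, 762 (2012).
\bibitem{Liu19} Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco, and M. Gu,
Phys. Rev. A {\bf 99}, 062110 (2019).
\bibitem{LC} S. P. Loomis and J. P. Crutchfield, Thermal efficiency of quantum
memory compression, arXiv:1911.00998.
\bibitem{Rio11} L. del Rio, J. {\AA}berg, R. Renner, O. Dahlsten, and V. Vedral,
Nature {\bf 474}, 61 (2011).
\bibitem{Vita13} A. Vitanov, F. Dupuis, M. Tomamichel, and R. Renner, IEEE
Trans. Inf. Theory {\bf 59}, 2603 (2013).
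\bibitem{Toma16} M. Tomamichel, \emph{Quantum Information Processing with Finite
Resources} (Springer, 2016).
\bibitem{Fais15} P. Faist, F. Dupuis, J. Oppenheim, and R. Renner, Nat. Commun.
{\bf 6}, 7669 (2015).
\bibitem{FBB21} P. Faist, M. Berta, and F. G. S. L. Brand\~ao, Thermodynamic
implementations of quantum processes, arXiv:1911.05563.
\bibitem{Fais26} P. Faist, Universal thermodynamic implementation of a process
with a variable work cost, arXiv:2601.20155.
\bibitem{SVW05} J. A. Smolin, F. Verstraete, and A. Winter, Entanglement of
assistance and multipartite state distillation, arXiv:quant-ph/0505038.
\bibitem{HOW07} M. Horodecki, J. Oppenheim, and A. Winter, Commun. Math. Phys.
{\bf 269}, 107 (2007).
\bibitem{KK26} M. Kotowski and M. Kotowski, Randomized simulation of quantum
channels using small ancilla, arXiv:2606.08784.
\bibitem{HM07} U. Haagerup and M. Musat, On the best constants in noncommutative
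Khintchine-type inequalities, arXiv:math/0611160.
\bibitem{NRV14} A. Naor, O. Regev, and T. Vidick, Efficient rounding for the
noncommutative Grothendieck inequality, arXiv:1210.7656.
\bibitem{Berg97} B. Berger, SIAM J. Comput. {\bf 26}, 1188 (1997).
\bibitem{Benn82} C. H. Bennett, Int. J. Theor. Phys. {\bf 21}, 905 (1982).
\bibitem{HHO03} M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. A
{\bf 67}, 062104 (2003).
\end{thebibliography}

\onecolumngrid
\clearpage
\begin{center}
{\large Supplementary Materials}\\[4pt]
\emph{Work Cost of Quantum Memory Compression from Random Phases}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

These pages define the entropies, prove the two estimates for a general channel,
and apply them to generators.

\section{Information-theoretic definitions}

We write $\mathrm H$ for the Shannon entropy and $\mathrm H_q$ for the von
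Neumann entropy, with $\Hq{Y|Z}=\Hq{YZ}-\Hq{Z}$. For a state $\rho$ and
$0<\delta<1$, the \emph{$\delta$-ball} consists of all $\tilde\rho\ge0$ with
$\Tr\tilde\rho\le1$ and $\|\sqrt\rho\sqrt{\tilde\rho}\|_1\ge1-\delta^2$. With
$\tilde\rho$ ranging over the ball around the relevant state, the smooth
entropies are \cite{Toma16}:
\begin{align*}
\Hmax{\delta}{Y}&=\min_{\tilde\rho}\,2\log\Tr\sqrt{\tilde\rho_Y}\quad\text{and}\\
\Hmin{\delta}{Y|Z}&=\max\big\{h:\ \tilde\rho_{YZ}\le2^{-h}\,1_Y\otimes\sigma_Z
\text{ for some $\tilde\rho_{YZ}$ and some state $\sigma_Z$}\big\}~.
\end{align*}
Taking $Z$ trivial defines $\Hmin{\delta}{Y}$. The optima are attained, by
compactness. Our ball contains both the ball of Ref.~\cite{LC} and the usual
purified-distance ball, so Eq.~\eqref{eq:single} holds in those conventions too.

We use one property of the ball. If $\tilde\rho$ lies in it and $E$ is a
projector, then:
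\begin{align}
\Tr E\rho\le2\Tr E\tilde\rho+4\delta^2~.
\label{eq:transfer}
\end{align}
To see this, choose a unitary $V$ with
$\Tr\sqrt\rho\sqrt{\tilde\rho}\,V=\|\sqrt\rho\sqrt{\tilde\rho}\|_1$. Then
$\|\sqrt\rho-\sqrt{\tilde\rho}\,V\|_2^2\le2\delta^2$ in the Hilbert--Schmidt
norm. Hence $\|E\sqrt\rho\|_2\le\|E\sqrt{\tilde\rho}\|_2+\sqrt2\,\delta$, and
squaring gives Eq.~\eqref{eq:transfer}.

\section{Channel implementation costs}

\subsection{The random-phase protocol}

We prove Eq.~\eqref{eq:ach}, first for $w=0$ and no battery. Let
$K_1,\dots,K_n$ be Kraus operators of $\mathcal E$. Draw $g_1,\dots,g_n$
independently and uniformly from $\{1,i,-1,-i\}$ and form:
\begin{align*}
L_g=\sum_kg_kK_k~.
\end{align*}
Since $\Ex\,g_k\bar g_l=\delta_{kl}$, we have
$\Ex\,L_g\chi L_g^\dagger=\mathcal E(\chi)$. The protocol is to apply the unitary
$U_g$ from a polar decomposition $L_g\rho=U_g|L_g\rho|$. This is a uniform
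mixture of unitaries, and so a thermal operation.

The actual and ideal outputs are purified by the unit vectors
$2^{-n}\sum_gU_g\ket\chi\ket g$ and $2^{-n}\sum_gL_g\ket\chi\ket g$. Their
overlap is $f=\Ex\Tr U_g^\dagger L_g\rho=\Ex\|L_g\rho\|_1$. A partial trace does
not increase trace distance, so:
\begin{align}
d^2\le1-f^2\le2-2f~.
\label{eq:dist}
\end{align}

To bound $f$, put $M_k=QK_kP$, $M=\sum_kg_kM_k=QL_gP$, and $G=M^\dagger M$. Since
$P$ commutes with $\rho$:
\begin{align}
\|L_g\rho\|_1\ge\|QL_g\rho P\|_1=\|M\rho\|_1=\|\sqrt G\rho\|_1\ge\Tr\rho\sqrt G
\ge\tfrac12\Tr\rho\,(3G-G^2)~.
\label{eq:poly}
\end{align}
The last step is the scalar inequality $t^2+\sqrt t+\sqrt t\ge3t$, an instance
of the arithmetic--geometric mean inequality.

It remains to average $G$ and $G^2$. The mean
$\bar G=\Ex\,G=\sum_kM_k^\dagger M_k$ satisfies $0\le\bar G\le1$. The fluctuation
is $G-\bar G=\sum_{k\ne l}\bar g_kg_l\,M_k^\dagger M_l$, and the variables
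$\bar g_kg_l$ with $k\ne l$ are orthonormal with mean zero. Therefore:
\begin{align}
\Ex\,G^2=\bar G^2+\sum_{k\ne l}M_l^\dagger M_kM_k^\dagger M_l
\le\bar G+\sum_lM_l^\dagger\Big(\sum_kM_kM_k^\dagger\Big)M_l~.
\label{eq:fourth}
\end{align}
Now $\sum_kM_kM_k^\dagger=Q\mathcal E(P)Q$ has trace at most $\Tr P$, and
$\sum_lM_l\rho M_l^\dagger=Q\mathcal E(P\rho P)Q\le Q\rho'Q$. So the last term of
Eq.~\eqref{eq:fourth} has expectation at most $\|Q\rho'Q\|\Tr P$ in the state
$\rho$. Also, $\rho-P\rho P$ is positive with trace $\alpha$, which gives
$\Tr\rho\bar G=\Tr Q\mathcal E(P\rho P)\ge1-\beta-\alpha$. Averaging
Eq.~\eqref{eq:poly} yields:
\begin{align*}
f\ge\Tr\rho\bar G-\tfrac12\|Q\rho'Q\|\Tr P
\ge1-\alpha-\beta-\tfrac12\|Q\rho'Q\|\Tr P~.
\end{align*}
With Eq.~\eqref{eq:dist}, this is Eq.~\eqref{eq:ach} for $w=0$.

For any other integer $w$, take a battery with $\Tr\Pi'/\Tr\Pi=2^w$. Apply the
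case just proved to the channel that acts as $\mathcal E$ on the system and
replaces the battery's state by $\pi'$. Use the input $\rho\otimes\pi$ and the
projectors $P\otimes\Pi$ and $Q\otimes1$. Then $\alpha$ and $\beta$ are
unchanged, the rank is multiplied by $\Tr\Pi$, and the operator norm is divided
by $\Tr\Pi'$. Tracing out the system that purifies $\pi$ gives
Eq.~\eqref{eq:ach}.

\subsection{Landauer's bound}

For Eq.~\eqref{eq:conv}, take any protocol $\Lambda$ of cost $w$ and start from:
\begin{align*}
\rho\otimes\pi\le\frac{\|P\rho P\|}{\Tr\Pi}\,1+(1-P)\rho\otimes\pi~.
\end{align*}
The last term is positive with trace $\alpha$. Apply $\Lambda$, use
$\Lambda(1)=1$, and take the trace against $Q\otimes\Pi'$. The actual output
passes this test with probability at most $2^w\|P\rho P\|\Tr Q+\alpha$. The ideal
output passes with probability $1-\beta$. The two probabilities differ by at most
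$d$, which proves Eq.~\eqref{eq:conv}.

\subsection{Parallel channels}

Let $H$ and $H'$ be the von Neumann entropies of $\rho$ and $\rho'$, and fix
$\nu>0$. Let $P$ project onto the eigenvectors of $\rho^{\otimes N}$ with
eigenvalues in $[2^{-N(H+\nu)},2^{-N(H-\nu)}]$. Then $\Tr P\le2^{N(H+\nu)}$ and
$\|P\rho^{\otimes N}P\|\le2^{-N(H-\nu)}$. Define $Q$ in the same way from
$\rho'^{\otimes N}$ and $H'$. By the law of large numbers, $\alpha,\beta\to0$.

At $w=\lceil N(H-H'+3\nu)\rceil$, the last term of Eq.~\eqref{eq:ach} is at most
$2^{-N\nu}$, so an error tending to $0$ is achievable. For $w\le N(H-H'-3\nu)$,
the last term of Eq.~\eqref{eq:conv} is at most $2^{-N\nu}$ in size, so the error
of every protocol tends to $1$. As $\nu$ is arbitrary, for every $0<\epsilon<1$:
\begin{align}
\lim_{N\to\infty}\frac1N\,
w^\epsilon\big(\mathcal E^{\otimes N},\rho^{\otimes N}\big)=H-H'~.
\label{eq:iid}
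\end{align}

\section{Generator implementation costs}

\subsection{Single-shot cost}

We choose the projectors in Eq.~\eqref{eq:ach} by truncating spectra. Set:
\begin{align*}
\eta=\epsilon^2/32~,\quad h_0=\Hmax{\epsilon/4}{S}~,\quad
h_1=\Hmin{\epsilon/16}{S'|X}~,\quad h_2=\Hmin{\epsilon/16}{X}~.
\end{align*}
By Eq.~\eqref{eq:transfer}, a projector of weight at most $\eta$ in some element
of the $\delta$-ball has small weight at its center: at most $10\eta$ if
$\delta=\epsilon/4$, and at most $5\eta/2$ if $\delta=\epsilon/16$.

For the input, let $\tilde\rho_S$ attain $h_0$. The eigenvalues of
$\sqrt{\tilde\rho_S}$ sum to $2^{h_0/2}$. So the number $r$ of them that exceed
$\eta2^{-h_0/2}$ is at most $2^{h_0}/\eta$, and the squares of the others sum to
at most $\eta$. Thus some projector of rank $r$ misses weight at most $10\eta$ in
$\rho_S$. The projector onto $r$ leading eigenvectors of $\rho_S$ misses no more.
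Tensor it with $\ketbra0$ to obtain $P$. Then:
\begin{align*}
\Tr P\le2^{h_0}/\eta\quad\text{and}\quad\alpha\le10\eta~.
\end{align*}

For the output, write $\rho'_{SX}=\sum_xp_x\,\rho_x\otimes\ketbra x$ with states
$\rho_x$. Let $E_{1,x}$ project onto the eigenvectors of $\rho_x$ with eigenvalue
above $2^{-h_1}/\eta$, so that $\Tr E_{1,x}\le\eta2^{h_1}$. Put
$E_1=\sum_xE_{1,x}\otimes\ketbra x$. If $\tilde\rho_{SX}$ and $\sigma_X$ attain
$h_1$, then:
\begin{align*}
\Tr E_1\tilde\rho_{SX}\le2^{-h_1}\sum_x\bra x\sigma_X\ket x\,\Tr E_{1,x}\le\eta~.
\end{align*}
Similarly, let $E_2$ project onto the symbols with $p_x>2^{-h_2}/\eta$. There are
at most $\eta2^{h_2}$ of them, so $\Tr E_2\tilde\rho_X\le\eta$ when
$\tilde\rho_X$ attains $h_2$. The operators $E_1$, $1\otimes E_2$, and
$\rho'_{SX}$ commute. Hence $Q=(1-E_1)(1-1\otimes E_2)$ is a projector with:
\begin{align*}
\|Q\rho'_{SX}Q\|\le2^{-h_1-h_2}/\eta^2\quad\text{and}\quad\beta\le5\eta~.
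\end{align*}

Finally, take $w=\lceil h_0-h_1-h_2+4\log(1/\eta)\rceil$.
Equation~\eqref{eq:ach} gives $d^2\le20\eta+10\eta+\eta<\epsilon^2$. Since
$4\log(1/\eta)=8\log(1/\epsilon)+20$, this proves Eq.~\eqref{eq:single}.

\subsection{Asymptotic cost}

Apply Eq.~\eqref{eq:iid} to $\mathcal T$. Here $H=C_q$ and
$H'=\Hq{S'X}=N_q+\Hs{X}$, which proves Eq.~\eqref{eq:rate}.

\subsection{Quantum versus classical cost}

By stationarity, $S$ and $S'$ have equal entropy in both the classical and the
quantum generator. So:
\begin{align}
W_\mu=-\kB T\ln2~\Hs{X|S'}\quad\text{and}\quad W_q=-\kB T\ln2~\Hq{X|S'}~.
\label{eq:cond}
\end{align}

To compare these we need the data processing inequality. It follows from
Eq.~\eqref{eq:iid}, much as it follows from state merging in Ref.~\cite{HOW07}.
Let $\rho_{XY}$ be a state and $\mathcal N$ a channel from $Y$ to $Y'$. Embed $Y$
and $Y'$ in one register and extend $\mathcal N$ to it. A purification of
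$\rho_{XY}^{\otimes N}$ also purifies $\rho_Y^{\otimes N}$. So any protocol for
$\mathcal N^{\otimes N}$ on $\rho_Y^{\otimes N}$ is a protocol for
$(\mathrm{id}_X\otimes\mathcal N)^{\otimes N}$ on $\rho_{XY}^{\otimes N}$, with
the same cost and error. Equation~\eqref{eq:iid} then gives
$\Hq{XY}-\Hq{XY'}\le\Hq{Y}-\Hq{Y'}$, that is:
\begin{align}
\Hq{X|Y}\le\Hq{X|Y'}~.
\label{eq:dpi}
\end{align}

Start from the classical pair $(X,S')$ with $X=X_1$, and process $S'$ twice.
First replace $s'$ by $\psi_{s'}$, which produces $\rho'_{SX}$. Then run
$\mathcal T$ for $t-1$ more steps on blank cells and discard the memory. By
Eq.~\eqref{eq:gen}, this produces the distribution of $X_1\dots X_t$. Classical
conditional entropy is nonnegative, so Eq.~\eqref{eq:dpi} and stationarity give:
\begin{align*}
0\le\Hs{X|S'}\le\Hq{X|S'}\le\Hs{X_1|X_2\dots X_t}
=\Hs{X_1\dots X_t}-\Hs{X_1\dots X_{t-1}}~.
\end{align*}
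The average of the right side over $t=1,\dots,m$ is $\Hs{X_1\dots X_m}/m$, which
tends to $h_\mu$. Thus $0\le\Hs{X|S'}\le\Hq{X|S'}\le h_\mu$. By
Eq.~\eqref{eq:cond}, this is Eq.~\eqref{eq:order}.

\end{document}
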